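\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}

\title{Partial Extremum Seeking without Averaging:\\ One Memoryless Feedback for Systems\\ Whose Cost Is a Storage Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Extremum seeking with respect to a part of the variables is studied for control-affine systems whose drift does not increase the cost $J\ge0$. We construct one explicit, bounded, memoryless feedback $u=k(t,J)$ that depends on the plant only through the number of inputs. It satisfies a strict dissipation inequality with the same constants for all such plants. In particular, the cost never exceeds an earlier value by more than a prescribed fraction, however fast the remaining variables move. Under the usual definiteness and extendability assumptions, this gives classical partial stability if $\min J=0$, and practical partial stability otherwise. In both cases, bounded solutions converge exactly to the minimizers whenever those of damping injection do. Unbounded solutions converge under a growth condition and a strict Lyapunov inequality. For costs of quadratic type and uniformly regular data, exponential convergence is inherited from damping injection. The same feedback strongly stabilizes a linear contraction system in a Hilbert space with finitely many H\"older regular actuators whenever damping injection does. Finally, no locally Lipschitz, time-periodic, memoryless feedback works for a symmetric rigid body at all spin rates and torque gains, and neither the sign condition nor the growth condition can be omitted.
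\end{abstract}

\section{Introduction}

An extremum seeking controller has to minimize a cost $J$ from measurements of its value, with as little knowledge of the plant as possible. In the Lie bracket approach~\cite{Durr13,SK13,SD17,GZE18}, a fast periodic feedback makes the plant follow an averaged system of gradient type. Grushkovskaya and Zuyev~\cite{GZ19} posed this problem for costs whose minima determine only a part $y$ of the state $x=(y,z)$. They proved practical $y$-asymptotic stability under a strict Lyapunov condition, assuming that the vector fields and their iterated derivatives are bounded uniformly in $z$. Classical stability, decay rates, weaker Lyapunov conditions and synchronization were left for later study.

The boundedness assumption points to the main difficulty of the partial problem. Averaging requires a dither that is faster than the plant, but the speed of the plant depends on $z$, which is neither measured nor regulated. For the rigid body considered in~\cite{GZ19}, $z$ is the spin rate, and for each dither frequency some spin rate is in resonance with it. This raises the following question: can one feedback, using only the time and the current cost, guarantee partial stability whatever the remaining variables do?

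We answer it for plants whose drift does not increase $J$, that is, for which $J$ is a storage function. This class contains all driftless systems, and conservative or dissipative mechanical systems with the energy as the cost. It is narrower than the class in~\cite{GZ19} as regards the sign of $L_{f_0}J$, and wider as regards the dependence on $z$. For such plants the Lie bracket system coincides with the closed loop under damping injection~\cite{JQ78,BIW91}, which needs the passive outputs $L_{f_i}J$. We show that the value of $J$ can replace them.

The contribution has three parts. First, we give an explicit feedback satisfying a dissipation inequality in which no bound on the plant appears (Theorem~\ref{thm_diss}). Second, we deduce partial stability uniformly in $z$. Under additional detectability and regularity conditions, we also obtain exact convergence, exponential convergence, and strong stability in Hilbert spaces (Theorems~\ref{thm_part}--\ref{thm_pde}). The feedback is the same in all these results, and none of its parameters is tuned to the plant. Third, we prove that no locally Lipschitz periodic memoryless feedback can do the same, and that our sign and growth conditions cannot be dropped (Theorem~\ref{thm_neg}).

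Several earlier designs remove other limitations of the Lie bracket approach. Exact convergence with an unknown minimum value is achieved by adaptive or time-varying dithers~\cite{Sut19,YDK24}, and global practical stability holds under global bounds on the data~\cite{AP24}. Mechanical systems without dissipation and with a configuration-dependent cost are treated in~\cite{SuK22}, and a beam with a known model in~\cite{Bia26}. To our knowledge, no earlier memoryless extremum seeking law has a transient bound that is independent of the plant together with exact convergence.

Two ingredients of our feedback are borrowed. Applying a periodic function to the sum of the cost and a ramp is the idea of sliding mode extremum seeking~\cite{DO92}, which goes back to~\cite{KU74}; see~\cite{AOH24} for a multivariable version. The scaling by $\sqrt J$ and $\ln J$ near $J=0$ comes from~\cite{SD17,GZE18}. What is new is that the periodic function is supported on a summable fraction of the cost levels, and that the ramp is repeatedly accelerated from rest. The first feature bounds the overshoot, and the second produces the quadratic dissipation of linear damping.

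Section~1.1 fixes the notation. The feedback is defined in Section~2.1 and applied in Sections~2.2 and~2.3, and the negative results are stated in Section~2.4. Section~3 contains examples. The longer proofs are in the appendices.

\subsection{Notations and definitions}

We study the system
\begin{equation}\label{sys}
\dot x=f_0(x)+\sum_{i=1}^m f_i(x)u_i,\qquad x=(y,z)\in\mathbb R^{n_1}\times\mathbb R^{n_2},\quad t\ge t_0\ge0,
\end{equation}
with locally Lipschitz vector fields and a cost $J\ge0$ of class $C^1$. The case $n_2=0$ is allowed. With $L_f$ denoting the derivative along $f$, put
$$
v=(L_{f_1}J,\dots,L_{f_m}J)^\top,\qquad d=-L_{f_0}J,
$$
so that $\dot J=v\cdot u-d$. Damping injection $u=-v$ gives the Lie bracket system of~\cite{GZ19} with unit gains:
\begin{equation}\label{lie}
\dot{\bar x}=\bar f(\bar x):=f_0(\bar x)-\sum_{i=1}^m f_i(\bar x)v_i(\bar x).
\end{equation}

The Euclidean norm is $|\cdot|$, and $e_1,\dots,e_m$ is the standard basis of $\mathbb R^m$. The class $\mathcal K$ consists of continuous strictly increasing functions on $[0,\infty)$ vanishing at zero, and $\mathcal K_\infty$ of the unbounded ones. We write $D^+$ for the upper right Dini derivative. Given $y^*$, a \emph{strip} is a set $\Sigma_R=\{x:|y-y^*|\le R\}$, and $D^*=\{x:y=y^*\}$. The letters $c,C$ denote positive constants that may change from line to line.

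\begin{definition}[cf.~\cite{Vo98,GZ19}]
The set $D^*$ is uniformly $y$-stable if, for each $\rho>0$, there is a $\delta>0$ such that $|y(t_0)-y^*|<\delta$ implies $|y(t)-y^*|<\rho$ for all $t\ge t_0\ge0$ and all $z(t_0)$. For a feedback with a parameter $\varepsilon$, the set is practically uniformly $y$-stable if, for each $\rho>0$, this implication holds with some $\delta>0$ for all sufficiently small $\varepsilon$.
\end{definition}

\section{Main results}

\subsection{The feedback and its dissipation inequality}

Put
$$
\psi(J)=J+\ln J,\qquad g(J)=\sqrt{\frac{J}{1+J}},\qquad\text{so that}\quad \psi'=g^{-2}.
$$
Fix two $C^\infty$ functions on $\mathbb R$ with compact supports in $(0,1)$:
\begin{itemize}
\item a function $\chi$ with $0\le\chi\le1$ and $\int_0^1\chi=\frac12$, whose primitive is denoted by $\theta(s)=\int_0^s\chi$;
\item an $\mathbb R^m$-valued function $\varphi$ with $|\varphi|\le1$, which takes each of the values $\pm e_1,\dots,\pm e_m$ on an interval of positive length.
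\end{itemize}
Let $1/\varepsilon\ge4$ be any integer, and let $\varepsilon_j=\varepsilon2^{-j^2}$ for $j=0,1,2,\dots$. Divide $[j,j+1]$ into intervals of length $h=\varepsilon_j$, called \emph{slots}. On a slot $[\tau,\tau+h]$, write $t=\tau+hs$ and define
\begin{equation}\label{fb}
k(t,J)=g(J)\,\chi(s)\sum_{l\in\mathbb Z}\varphi\Big(\frac{\psi(J)+\frac h2\theta(s)^2-lh^2}{h^3}\Big),\qquad k(t,0)=0 .
\end{equation}
At most one term of the sum is nonzero. Hence $|k|\le g(J)\le1$, and $k$ is continuous for $J\ge0$ and smooth for $J>0$.

The control is active only when the cost lies in one of a family of thin layers that move downwards. The cost can rise only inside a layer. On the other hand, a layer cannot pass the current cost while some $|v_i|$ is large compared with the speed of the layer, and so it pushes the cost down. The first theorem makes this quantitative. It is stated for signals, so that it applies in any state space.

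\begin{theorem}\label{thm_diss}
Let $E\ge0$, $d\ge0$ and $v\in\mathbb R^m$ be continuous functions on $[t_0,t_1)$, where $0\le t_0<t_1\le\infty$, and let
\begin{equation}\label{passive}
D^+E(t)\le v(t)\cdot u(t)-d(t),\qquad u(t)=k(t,E(t)).
\end{equation}
Then
\begin{equation}\label{over}
E(t')\le E(t)+3\varepsilon_{\lfloor t\rfloor}\min\{1,E(t)\}\qquad\text{for } t_0\le t\le t'<t_1 .
\end{equation}
Moreover, on every slot $I=[\tau,\tau+h]\subset[t_0,t_1)$ on which $E>0$,
\begin{equation}\label{diss}
\psi(E(\tau+h))-\psi(E(\tau))\le 2h^2-\frac h8\min\big\{1,\max\{U_I^2,V_I^2,W_I\}\big\},
\end{equation}
where
$$
U_I=\frac1h\int_I\frac{|u|}{g(E)}\,dt\le1,\qquad
V_I=\max_i\min_I\frac{|v_i|}{g(E)},\qquad
W_I=\min_I\frac{d}{g(E)^2}.
$$
\end{theorem}

The proof is given in Appendix~A. The terms $2h^2$ in~\eqref{diss} add up to at most $4\varepsilon$ over the whole half-line.

Denote by $\bar u$ the step function equal to the mean of $|u|$ on each slot. Let $\omega_j$ be the largest oscillation of the functions $v_1,\dots,v_m,d$ on a slot contained in $[j,j+1]$.

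\begin{corollary}\label{cor_int}
If $t_1=\infty$ in Theorem~\ref{thm_diss}, then $E(t)$ has a finite limit $E_\infty$. If $E_\infty>0$, then there is a summable sequence $(\gamma_j)$ such that, for all integers $j\ge t_0$,
\begin{equation}\label{int}
\int_j^{j+1}\big(\bar u^2+\min\{1,d+|v|^2\}\big)\,dt\le \gamma_j+\omega_j+2m\omega_j^2 .
\end{equation}
\end{corollary}

{\bf Proof.} By~\eqref{over}, $E$ is bounded and $\limsup E\le\liminf E$. If $E_\infty>0$, then~\eqref{over} also gives $E\ge E_\infty/2$. Let $M_I$ denote the minimum in~\eqref{diss}. Summing~\eqref{diss}, we get $\sum_I hM_I<\infty$. Since $g\le1$, on a slot $I\subset[j,j+1]$ we have
$$
\bar u\le U_I,\qquad |v_i|\le V_I+\omega_j,\qquad d\le W_I+\omega_j .
$$
The integrand in~\eqref{int} is therefore at most $(2m+2)M_I+\omega_j+2m\omega_j^2$. $\square$

\subsection{Partial stabilization of control-affine systems}

\begin{assumption}\label{as1}
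There exist $y^*\in\mathbb R^{n_1}$, $J^*\ge0$ and $\alpha_1,\alpha_2\in\mathcal K_\infty$ such that:
\begin{itemize}
\item[A1.1)] $\alpha_1(|y-y^*|)\le J(x)-J^*\le\alpha_2(|y-y^*|)$ for all $x$;
\item[A1.2)] $L_{f_0}J(x)\le0$ for all $x$;
\item[A1.3)] a solution of~\eqref{sys} with $|u|\le1$ and bounded $y$ cannot escape to infinity in finite time.
\end{itemize}
\end{assumption}

Condition A1.3) is the usual $z$-extendability~\cite{Vo98,GZ19}. Assumption~\ref{as1} places no bound on the vector fields or their derivatives.

\begin{problem}
Find one feedback $u=k(t,J(x))$, independent of $n_1$, $n_2$, the vector fields, the cost, $y^*$ and $J^*$, that keeps $y$ near $y^*$ uniformly in $z(t_0)$ and ensures $y(t)\to y^*$.
\end{problem}

The next condition is used only for the convergence of unbounded solutions. It allows $z$ to grow exponentially, and it implies A1.3).

\begin{assumption}\label{as2}
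The functions $L_{f_i}J$ are of class $C^1$, and on each strip there is a $C$ such that
$$
|f_i(x)|\le C(1+|z|),\qquad |\nabla L_{f_i}J(x)|\le C(1+|z|)^C,\qquad i=0,\dots,m .
$$
\end{assumption}

\begin{theorem}\label{thm_part}
Let Assumption~\ref{as1} hold. Then every solution of~\eqref{sys} with $u=k(t,J(x))$ is defined for all $t\ge t_0$ and satisfies
\begin{equation}\label{stab}
\alpha_1(|y(t)-y^*|)\le(1+3\varepsilon)\,\alpha_2(|y(t_0)-y^*|)+3\varepsilon_{\lfloor t_0\rfloor}J^* .
\end{equation}
Thus $D^*$ is uniformly $y$-stable if $J^*=0$, and practically uniformly $y$-stable if $J^*>0$. Furthermore, for every admissible $\varepsilon$ and every $J^*\ge0$, we have $y(t)\to y^*$ in each of the following cases:
\begin{itemize}
\item[2.1)] $z(t)$ is bounded, and $\bar y(t)\to y^*$ along every bounded solution of~\eqref{lie};
\item[2.2)] Assumption~\ref{as2} holds, and $L_{\bar f}J(x)\le-\alpha_3(|y-y^*|)$ for all $x$, with some $\alpha_3\in\mathcal K$.
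\end{itemize}
\end{theorem}

{\bf Proof.} The closed-loop vector field is continuous, so solutions exist. Theorem~\ref{thm_diss} applies to $E(t)=J(x(t))$. Estimate~\eqref{over} and A1.1) give~\eqref{stab}, and A1.3) gives existence for all $t\ge t_0$. Solutions are unique in forward time: the vector field is locally Lipschitz where $J>0$, and $u$ stays zero once $J$ has vanished.

By A1.1), it remains to exclude $E_\infty>J^*$. Suppose that this inequality holds. Then $E_\infty>0$, and~\eqref{int} is available.

In case 2.1), $x(t)$ and $\dot x(t)$ are bounded. Hence $v$ and $d$ are uniformly continuous in $t$, and $\omega_j\to0$. By the Arzel\`a--Ascoli theorem, a subsequence of the shifts $x(j+\cdot)$ converges locally uniformly on $[0,\infty)$ to a bounded function $\xi$ with $J(\xi)\equiv E_\infty$. The left-hand side of~\eqref{int} tends to zero, so $\dot\xi=f_0(\xi)$ and $v(\xi)\equiv0$. Thus $\xi$ is a bounded solution of~\eqref{lie}. Then $J(\xi(t))\to J^*$, a contradiction.

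Under Assumption~\ref{as2}, Gr\"onwall's inequality gives $|z(t)|+|\dot x(t)|\le Ce^{Ct}$. Hence $\omega_j\le Ce^{Cj}\varepsilon_j$, which is summable. Therefore, under Assumptions~\ref{as1} and~\ref{as2},
\begin{equation}\label{L2}
E_\infty>0\quad\Longrightarrow\quad\int_{\lceil t_0\rceil}^\infty\big(\bar u^2+\min\{1,d+|v|^2\}\big)\,dt<\infty .
\end{equation}
In case 2.2), the function $d+|v|^2=-L_{\bar f}J$ is bounded away from zero for large $t$, which contradicts~\eqref{L2}. $\square$

\medskip
Case 2.1) needs no strict Lyapunov function. For $n_2=0$, it gives a version of the Jurdjevic--Quinn theorem in which only the storage function is measured.

\begin{corollary}\label{cor_jq}
Let $J\in C^1$ be positive definite and radially unbounded, and let $L_{f_0}J\le0$. If damping injection makes the origin of~\eqref{sys} globally asymptotically stable, then feedback~\eqref{fb} makes it uniformly stable and globally attractive.
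\end{corollary}

\begin{remark}
No single feedback $\kappa(t,J)$ can give global attraction for $J^*=0$ and also classical stability for some $J^*>0$. Indeed, stability for $\dot y=u$ with $J=J^*+|y|^2$ forces $\kappa(\cdot,J^*)\equiv0$. For the cost $J=|y|^2$, every point with $|y|^2=J^*$ is then an equilibrium.
\end{remark}

Exponential convergence also passes from~\eqref{lie} to the closed loop.

\begin{theorem}\label{thm_exp}
Let Assumption~\ref{as1} hold, and let $v\in C^1$. Suppose that on each strip, with some $c_1,c_2>0$:
\begin{itemize}
\item[3.1)] $c_1|y-y^*|^2\le J-J^*\le c_2|y-y^*|^2$ and $|L_{f_0}v|\le c_2|y-y^*|$;
\item[3.2)] $f_0,\dots,f_m$ and $v$ are Lipschitz, and $f_1,\dots,f_m$ are bounded;
\item[3.3)] the solutions of~\eqref{lie} starting in the strip satisfy $|\bar y(t)-y^*|\le c_2e^{-c_1t}|\bar y(0)-y^*|$.
\end{itemize}
Then for each $R>0$ there are $C,\lambda>0$, independent of $\varepsilon$, $t_0$ and $z(t_0)$, such that the solutions of~\eqref{sys},~\eqref{fb} with $x(t_0)\in\Sigma_R$ satisfy
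$$
|y(t)-y^*|\le Ce^{-\lambda(t-t_0)}\big(|y(t_0)-y^*|+\sqrt{\varepsilon J^*}\,\big),\qquad t\ge t_0 .
$$
\end{theorem}

The proof is given in Appendix~B.

\subsection{Systems with infinitely many modes}

An elastic structure has arbitrarily high natural frequencies, so no dither is faster than the plant. Let $A$ generate a strongly continuous contraction semigroup $S(t)$ on a real Hilbert space $H$, and consider mild solutions of
\begin{equation}\label{pde}
\dot x=Ax+Bu,\qquad Bu=\sum_{i=1}^m u_ib_i,\qquad J(x)=\tfrac12\|x\|^2 .
\end{equation}

\begin{theorem}\label{thm_pde}
Let $b_i\in H$ satisfy $\|S(h)b_i-b_i\|\le Ch^\alpha$ for $h\in[0,1]$, with some $\alpha\in(0,1]$. Then every solution of~\eqref{pde},~\eqref{fb} satisfies $\|x(t)\|^2\le(1+3\varepsilon)\|x(t_0)\|^2$ for $t\ge t_0$. If $A-BB^*$ generates a strongly stable semigroup, then $\|x(t)\|\to0$ for every $x(t_0)\in H$.

If, in addition to the H\"older condition, $A$ has compact resolvent, then~\eqref{fb} steers all initial states to zero as $t\to\infty$ if and only if each of them can be so steered by some open-loop control.
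\end{theorem}

The proof is given in Appendix~C. For damping injection itself, the last assertion is classical~\cite{Ben78}.

\subsection{Necessity of the restrictions}

Identify $\mathbb R^2$ with $\mathbb C$ and consider
\begin{equation}\label{rot}
\dot y=(a+\mathrm iz)y+\beta u,\qquad \dot z=0,\qquad J=|y|^2,
\end{equation}
where $y,u\in\mathbb C$, $z\in\mathbb R$, $a\ge0$ and $\beta>0$. For $a=0$, these are the Euler equations of a symmetric rigid body with two torques, and $z$ is proportional to the spin rate. For $a=0$ and any fixed $z$ and $\beta$, Theorem~\ref{thm_exp} with $n_2=0$ shows that~\eqref{fb} stabilizes $y=0$ exponentially on every disc.

We call a feedback $\kappa(t,J)$ \emph{regular} if it is continuous and $y\mapsto\kappa(t,|y|^2)$ is locally Lipschitz, uniformly for $t$ in bounded intervals. Feedback~\eqref{fb} is regular; see Appendix~C.

\begin{theorem}\label{thm_neg}
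Let $u=\kappa(t,J)$ be any regular feedback.
\begin{itemize}
\item[5.1)] Let $\kappa$ be periodic in $t$, and let $a=0$. For each $R>0$ there is a $z$ such that the following property fails for all sufficiently small $\beta>0$: there is a $t_1$ such that all solutions of~\eqref{rot} with $|y(0)|\le R$ exist on $[0,\infty)$ and satisfy $|y(t)|<R$ for $t\ge t_1$.
\item[5.2)] Let $a>0$ and $\beta=1$. For each $y(0)\ne0$ and each $R>0$, there are $z$ and $t>0$ such that the solution of~\eqref{rot} satisfies $|y(t)|>R$.
\item[5.3)] There is a real function $\Omega\in C^\infty(\mathbb R)$ such that the system $\dot y=\mathrm i\Omega(z)y+u$, $\dot z=1$, with $J=|y|^2$, has a closed-loop solution with $|y(t)|\ge\frac12$ for all $t\ge0$.
\end{itemize}
\end{theorem}

The proof is given in Appendix~D. By 5.1), Corollary~\ref{cor_jq} is false for every regular periodic feedback with two inputs, whatever its frequency and amplitude. By 5.2), condition A1.2) cannot be weakened to $L_{f_0}J\le2aJ$ with any $a>0$, even for practical stability. This is so although the Lie bracket system of~\eqref{rot} is exponentially $y$-stable uniformly in $z$ when $\beta=1$ and $a<2$. By 5.3), Assumption~\ref{as2} cannot be omitted from case 2.2).

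\section{Examples}

In all examples, $k$ is given by~\eqref{fb} with an arbitrary admissible $\varepsilon$.

\subsection{The Brockett integrator}

Consider $\dot x_1=u_1$, $\dot x_2=u_2$, $\dot x_3=x_2u_1-x_1u_2$ with the two costs used in~\cite{GZ19}. For $J=(x_1-3)^2+(x_2-1)^2$ and $y=(x_1,x_2)$, Theorem~\ref{thm_exp} gives classical exponential $y$-stability on every strip.

For $J=(x_1-4)^2+x_3^2$, we have $y=(x_1,x_3)$ and $z=x_2$, and the field $f_1$ is unbounded in $z$. Assumptions~\ref{as1} and~\ref{as2} hold, and
$$
v_1=2(x_1-4)+2x_2x_3,\qquad v_2=-2x_1x_3 .
$$
Let $J(x(t_0))<16-3\varepsilon$. Then~\eqref{over} keeps $x_1$ away from zero, so $J\le C(1+x_2^2)|v|^2$ along the solution. Suppose that $E_\infty>0$. By~\eqref{L2}, $\bar u\in L^2$, and hence $x_2(t)^2\le C(1+t)$. It follows that $|v|^2\ge c/(1+t)$, which contradicts~\eqref{L2}. Thus $(x_1,x_3)\to(4,0)$ for every $x_2(t_0)$.

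\subsection{A rigid body with arbitrary spin}

Consider the Euler equations
$$
\dot x_1=a_1x_2x_3+u_1,\qquad \dot x_2=a_2x_1x_3+u_2,\qquad \dot x_3=a_3x_1x_2,
$$
where $a_1=\frac{A_3-A_2}{A_1}$, $a_2=\frac{A_1-A_3}{A_2}$ and $a_3=\frac{A_2-A_1}{A_3}$. If $A_3$ is strictly the largest or the smallest moment of inertia, then $a_1a_2<0$, and $J=|a_2|x_1^2+|a_1|x_2^2$ is a first integral of the free motion. For the moments $1,2,3$ simulated in~\cite{GZ19}, it is the cost $x_1^2+x_2^2$ used there. Case 2.2) applies. For all initial states, we obtain
$$
J(x(t))\le(1+3\varepsilon)J(x(t_0)),\qquad (x_1(t),x_2(t))\to0 .
$$

For comparison, let $A_1=A_2\ne A_3$ and $J=x_1^2+x_2^2$. Then $y=x_1+\mathrm ix_2$ satisfies~\eqref{rot} with $a=0$, $\beta=1$ and $z=-a_1x_3$. With equal gains, both controls in~\cite[Section~3]{GZ19} have the form $u=p(J)e^{\mathrm i\nu t}$, where $p$ is a complex function. For any $\nu$ and any $R>0$, take $z=\nu-|p(R^2)|/R$. The equation $\mathrm i(\nu-z)\xi=p(R^2)$ has a solution with $|\xi|=R$, and $y=\xi e^{\mathrm i\nu t}$ solves the closed loop. Hence these controls admit persistent motions of every radius, at every dither frequency, when the spin is not restricted.

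\subsection{Synchronization of pendulums and damping of a beam}

Small oscillations of a chain of identical pendulums, joined by springs and forced at one end, are described by
$$
\ddot q=-\nu^2q-Lq+(1,0,\dots,0)^\top u .
$$
Here $\nu>0$, and $L$ is the Laplacian of a path with unknown positive weights. Let $\Pi$ be the orthogonal projection onto the vectors with zero mean. Put $y=(\Pi q,\Pi\dot q)$, and let $z$ consist of the mean angle and the mean velocity. The energy of the relative motion,
$$
J=\tfrac12\big(|\Pi\dot q|^2+\nu^2|\Pi q|^2+q^\top Lq\big),
$$
is conserved when $u=0$. Since $L$ is an irreducible symmetric tridiagonal matrix, its eigenvalues are simple and its eigenvectors have nonzero first entries. The $y$-subsystem is therefore controllable, and damping injection makes it exponentially stable. By Theorem~\ref{thm_exp}, the same scalar feedback synchronizes every such chain exponentially.

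Finally, consider the hinged beam $w_{tt}+w_{\xi\xi\xi\xi}=\mathbf 1_{(0,\ell)}(\xi)u$ on $(0,\pi)$, where $\ell/\pi\in(0,1)$ is irrational and $J$ is the energy. The sine coefficients of the actuator are proportional to $(1-\cos j\ell)/j\ne0$, so damping injection is strongly stabilizing. Also,
$$
\|S(h)b-b\|^2\le C\sum_{j\ge1}j^{-2}\min\{1,j^4h^2\}\le Ch^{1/2}.
$$
By Theorem~\ref{thm_pde}, the energy tends to zero for all initial data of finite energy.

\section{Conclusions}

When the cost is a storage function, its current value is enough to reproduce the dissipation of damping injection. One bounded memoryless feedback gives partial stability uniformly in the unmeasured variables, and exact or exponential convergence under the conditions of Theorems~\ref{thm_part}--\ref{thm_pde}. No regular periodic feedback can replace it. The construction uses exact measurements, and its bandwidth grows without bound; no robustness to noise or delay is claimed. Plants for which damping injection fails but higher-order brackets give controllability are covered by the stability estimate only.

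\appendix

\section{Proof of Theorem~\ref{thm_diss}}

We use two standard facts about a continuous function $F$. If $D^+F\le f$ with $f$ continuous, then $F(t')-F(t)\le\int_t^{t'}f$. If, in addition, $\Lambda\in C^1$ is nondecreasing, then $D^+\Lambda(F)\le\Lambda'(F)f$.

Fix a slot $I=[\tau,\tau+h]$, and work on a subinterval on which $E>0$. We regard $\chi$ and $\theta$ as functions of $t$ through $s=(t-\tau)/h$. Put
$$
r=\tfrac h2\theta^2,\qquad \sigma=\psi(E)+r,\qquad w=\frac{v}{g(E)},\qquad \delta=\frac{d}{g(E)^2},
$$
and $\Phi(\sigma)=\sum_l\varphi\big((\sigma-lh^2)/h^3\big)$. Then $u=g(E)\chi\Phi(\sigma)$ and $\dot r=\chi\theta$, and $r$ increases from $0$ to $h/8$ on $I$. Since $\psi'=g^{-2}$, inequality~\eqref{passive} gives
\begin{equation}\label{sigma}
D^+\sigma\le\chi\big(\theta+w\cdot\Phi(\sigma)\big)-\delta .
\end{equation}

\emph{Step 1: an estimate that does not involve $w$.}
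Choose a continuous $h^2$-periodic function $\mu:\mathbb R\to[0,1]$ that vanishes on the support of $\Phi$ and equals $1$ outside $\bigcup_l[lh^2,lh^2+h^3]$. Let $\Lambda$ be a primitive of $\mu$. Since $\mu\Phi\equiv0$, it follows from~\eqref{sigma} that
$$
D^+\Lambda(\sigma)\le\mu(\sigma)(\chi\theta-\delta).
$$
Let $\Delta$ denote increments over a subinterval $[t,t']\subset I$. Then
$$
\Delta\Lambda(\sigma)\le\Delta r-Q,\qquad
Q:=\int_t^{t'}\big[(1-\mu(\sigma))\chi\theta+\mu(\sigma)\delta\big]\ge0 .
$$
Write $\Delta\sigma=\Delta\Lambda(\sigma)+N$, where $N=\int_{\sigma(t)}^{\sigma(t')}(1-\mu)$. We claim that $N\le h^2$.

If $\Delta\sigma\le0$, then $N\le0$. If $\Delta\sigma>0$, then $N\le h\Delta\sigma+h^3$, because the integral of $1-\mu$ over one period is at most $h^3$. Hence $(1-h)\Delta\sigma\le h/8+h^3$. As $h\le1/4$, we get $\Delta\sigma\le h/4$ and $N\le h^2/4+h^3\le h^2$. This proves the claim, and therefore
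\begin{equation}\label{basic}
\psi(E(t'))-\psi(E(t))=\Delta\sigma-\Delta r\le h^2-Q .
\end{equation}

\emph{Step 2: proof of~\eqref{over}.}
The interval $[j,j+1]$ contains $1/\varepsilon_j$ slots, and $\varepsilon_{j+1}\le\varepsilon_j/2$. If $E>0$ on an arbitrary interval $[t,t']$, then summing~\eqref{basic} gives
\begin{equation}\label{psi}
\psi(E(t'))-\psi(E(t))\le\sum_{j\ge\lfloor t\rfloor}\varepsilon_j\le2\varepsilon_{\lfloor t\rfloor}.
\end{equation}
Since $\psi(J)\to-\infty$ as $J\to0$, this shows that $E$ cannot become positive after a zero. It thus suffices to consider $E(t')>E(t)$, with $E>0$ on $[t,t']$. In this case both $E(t')-E(t)$ and $\ln(E(t')/E(t))$ are positive, so each of them is at most $2\varepsilon_{\lfloor t\rfloor}$ by~\eqref{psi}. The inequality $e^{2\eta}\le1+3\eta$ for $0\le\eta\le1/4$ now yields~\eqref{over}.

\emph{Step 3: the terms $U_I$ and $W_I$.}
From now on, $E>0$ on $I$, and $Q$ is taken over the whole slot. Put
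$$
Y(t)=\frac1h\int_\tau^t\chi\,(1-\mu(\sigma)).
$$
Then $Y\le\theta$. Also $Y(\tau+h)\ge U_I$, because $|\Phi|\le1-\mu$. Consequently,
$$
Q\ge h\int_I\dot Y\theta\ge h\int_I\dot YY\ge\frac h2U_I^2 .
$$
Since $\chi\theta\le1$, the integrand of $Q$ is also at least $\min\{1,W_I\}\chi\theta$. Hence $Q\ge\frac h8\min\{1,W_I\}$. Together with~\eqref{basic}, these bounds give~\eqref{diss} for the terms $U_I$ and $W_I$.

\emph{Step 4: the term $V_I$.}
Assume that $V_I>0$, and put $b=\min\{\frac12,V_I\}$. There is an index $i$ with $|w_i|\ge b$ on $I$. By continuity, $w_i$ has a constant sign $\varsigma$ there. Choose $t_*\in I$ at which $\theta=b$. By periodicity, there is an interval $[\sigma_1,\sigma_2]$ of positive length on which $\Phi=-\varsigma e_i$, with $\sigma(\tau)\le\sigma_1\le\sigma(\tau)+h^2$.

Whenever $t\in[\tau,t_*)$ and $\sigma(t)\in[\sigma_1,\sigma_2]$, inequality~\eqref{sigma} gives $D^+\sigma\le\chi(\theta-b)\le0$. Thus $\sigma$ cannot rise above $\sigma_1$ before the time $t_*$, and
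$$
\psi(E(t_*))-\psi(E(\tau))\le h^2-\tfrac h2b^2 .
$$
On $[t_*,\tau+h]$, the function $\psi(E)$ increases by at most $h^2$, by~\eqref{basic}. Since $b^2/2\ge\frac18\min\{1,V_I^2\}$, the proof of~\eqref{diss} is complete. $\square$

\section{Proof of Theorem~\ref{thm_exp}}

We compare the closed loop with~\eqref{lie} on intervals of fixed length, in the spirit of~\cite{Har89}. Assume $y^*=0$, and put $E(t)=J(x(t))$ and $F(t)=E(t)-J^*$.

By~\eqref{over}, the solution stays in the set $\{J-J^*\le\alpha_2(R)+1\}$. This set is forward invariant for~\eqref{lie} and lies in a strip. All constants below refer to that strip and are independent of $\varepsilon$, $t_0$ and $x(t_0)\in\Sigma_R$. Since $\nabla J=0$ on $D^*$, condition 3.2) gives $|v|\le C|y|$. Hence $\bar f$ is Lipschitz on the strip.

By 3.3), there is an integer $T\ge1$ such that $c_2|\bar y(T)|^2\le\frac18c_1|\bar y(0)|^2$. Fix an integer $j\ge t_0$, and write the closed loop as
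$$
\dot x=\bar f(x)+\sum_{i=1}^mf_i(x)(u_i+v_i).
$$
Compare $x$ with the solution of~\eqref{lie} issuing from $x(j)$. Gr\"onwall's inequality and 3.1) give
\begin{equation}\label{comp}
F(j+T)\le\tfrac14F(j)+CP^2,\qquad P:=\int_j^{j+T}(|u|+|v|)\,dt .
\end{equation}

Suppose that $F(j+T)>\frac12F(j)$, and put $G=E(j)$. Then $E(j+T)>G/2$. By~\eqref{over}, $G>0$ and $G/4\le E\le2G$ on $[j,j+T]$. As $E$ is bounded, on this interval we have
$$
cG\le g(E)^2\le CG,\qquad |u|+|v|+\Big|\frac{d}{dt}v(x(t))\Big|\le C\sqrt G ,
$$
where the last bound uses 3.1) and 3.2). Hence on each slot $I\subset[j,j+T]$,
$$
V_I\le C,\qquad |v|\le C\sqrt G\,(V_I+h),\qquad \int_I|u|\le C\sqrt G\,hU_I .
$$
The Cauchy--Schwarz inequality and~\eqref{diss} now yield
$$
P^2\le CG\sum_Ih\,(U_I^2+V_I^2+h^2)
\le C_1G\big(\psi(E(j))-\psi(E(j+T))\big)+C_2G\varepsilon_j .
$$
Since $G\psi'(E)\le C$ on the range of $E$, the mean value theorem and~\eqref{comp} give
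$$
F(j+T)\le\tfrac14F(j)+K\big(F(j)-F(j+T)\big)+C\varepsilon_jG,
$$
where $0<K\le K_0$ and $K_0$ is a constant. Put $q=\max\big\{\frac12,\frac{K_0+1/4}{K_0+1}\big\}<1$. Then
\begin{equation}\label{rec}
F(j+T)\le(q+C\varepsilon_j)F(j)+C\varepsilon_jJ^* .
\end{equation}
This inequality also holds if $F(j+T)\le\frac12F(j)$.

Let $j_l=\lceil t_0\rceil+lT$. Since $\varepsilon_{j_l}\le\varepsilon2^{-l^2}$, we have $\prod_l(1+C\varepsilon_{j_l}/q)\le C$ and $\sum_lq^{-l}\varepsilon_{j_l}\le C\varepsilon$. Iterating~\eqref{rec}, we obtain
$$
F(j_l)\le Cq^l\big(F(j_0)+\varepsilon J^*\big).
$$
Finally,~\eqref{over} gives $F(t')\le2F(t)+3\varepsilon_{\lfloor t\rfloor}J^*$ for $t'\ge t$. Apply this on $[t_0,j_0]$ and on each $[j_l,j_{l+1}]$. The assertion follows from 3.1), with $\lambda=-(\ln q)/(2T)$. $\square$

\section{Proof of Theorem~\ref{thm_pde}}

For $J=\rho^2/2$, we have $\rho\,g(J)\psi'(J)=\sqrt{2(1+J)}$. Thus $\rho\mapsto k(t,\rho^2/2)$ is Lipschitz when $\rho\ge0$ and $t$ are bounded, so $k$ is regular. Since also $|k|\le1$, mild solutions exist globally and are unique. From
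$$
x(t+h)=S(h)x(t)+hBu(t)+o(h)
$$
we obtain~\eqref{passive} with $E=\frac12\|x\|^2$, $v=B^*x$ and $d=0$. The stated bound on $\|x(t)\|$ follows from~\eqref{over}.

Let the contraction semigroup $\bar S(t)$ generated by $A-BB^*$ be strongly stable, and suppose that $E_\infty>0$. Contractivity gives
$$
\|S(h)^*b_i-b_i\|^2\le2\langle b_i,b_i-S(h)b_i\rangle\le Ch^\alpha .
$$
Moreover, $v_i(t+h)-v_i(t)=\langle x(t),S(h)^*b_i-b_i\rangle+O(h)$, uniformly in $t$. Hence $\omega_j\le C\varepsilon_j^{\alpha/2}$. As $v$ is bounded, Corollary~\ref{cor_int} shows that $v$ and $\bar u$ are square integrable. Let $\hat u$ be the step function equal to the mean of $u$ on each slot. Then $|\hat u|\le\bar u$, so $p=\hat u+v$ belongs to $L^2$.

For integers $t>j\ge t_0$,
$$
x(t)=\bar S(t-j)x(j)+\int_j^t\bar S(t-s)Bp(s)\,ds+\int_j^t\bar S(t-s)B(u-\hat u)(s)\,ds .
$$
The first term tends to zero as $t\to\infty$. The second term $\xi$ is the mild solution of $\dot\xi=A\xi+B(p-B^*\xi)$ with $\xi(j)=0$. Therefore
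$$
\tfrac12\|\xi(t)\|^2\le\int_j^tB^*\xi\cdot(p-B^*\xi)\,ds\le\tfrac14\int_j^\infty|p|^2ds .
$$
Since $u-\hat u$ has zero mean on each slot $I=[\tau,\tau+h]$, the contribution of $I$ to the third term is
$$
\bar S(t-\tau-h)\int_I\big(\bar S(\tau+h-s)-\mathrm{id}\big)B(u-\hat u)(s)\,ds .
$$
Its norm is at most $Ch^{1+\alpha}$, because $\|\bar S(s)-S(s)\|\le s\|B\|^2$. Letting $t\to\infty$, we get
$$
\sqrt{2E_\infty}\le\|p\|_{L^2(j,\infty)}+C\sum_{l\ge j}\varepsilon_l^\alpha .
$$
The right-hand side tends to zero as $j\to\infty$, a contradiction. Thus $\|x(t)\|\to0$.

For the last assertion, it suffices to show that some initial state cannot be steered to zero if $A$ has compact resolvent and $\bar S$ is not strongly stable. A bounded semigroup whose generator has no spectrum on the imaginary axis is strongly stable~\cite{AB88}. Hence $A-BB^*$, which also has compact resolvent, has an eigenvector $\zeta$ in the complexification of $H$ with an eigenvalue $\mathrm i\nu$, $\nu\in\mathbb R$. Dissipativity of $A$ implies $B^*\zeta=0$. Then $S(t)\zeta=e^{\mathrm i\nu t}\zeta$, and $S(t)^*\zeta=e^{-\mathrm i\nu t}\zeta$ by contractivity. So $|\langle x(t),\zeta\rangle|$ is constant for every control, and it is nonzero for some real initial state. $\square$

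\section{Proof of Theorem~\ref{thm_neg}}

\emph{Proof of 5.1).} The obstruction is a degree condition, as in~\cite{Br83}. We use the mod $p$ theorem of Zabreiko, Krasnosel'skii and Steinlein~\cite{ZK71,St72} in the following form. Let $P:\mathbb R^2\to\mathbb R^2$ be continuous, let $\mathcal O$ be a bounded open set, and let $p$ be a prime. Suppose that the set $X$ of fixed points of $P^p$ in $\overline{\mathcal O}$ satisfies $P(X)\subset X\subset\mathcal O$. Then
$$
\deg(\mathrm{id}-P^p,\mathcal O,0)\equiv\deg(\mathrm{id}-P,\mathcal O,0)\pmod p .
$$

Let $T$ be a period of $\kappa$, and let $\mathcal O=\{|y|<R\}$. If $\kappa(\cdot,R^2)\equiv0$, then $y=Re^{\mathrm izt}$ is a solution, and we are done. Otherwise, there is a $z\in\frac{2\pi}{T}\mathbb Z$ with
$$
\hat\kappa:=\int_0^Te^{-\mathrm izt}\kappa(t,R^2)\,dt\ne0 .
$$
The function $\xi=e^{-\mathrm izt}y$ satisfies $\dot\xi=\beta e^{-\mathrm izt}\kappa(t,|\xi|^2)$. For small $\beta$, the period map $P:y(0)\mapsto y(T)=\xi(T)$ is therefore defined on $\overline{\mathcal O}$, and
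$$
P(y)-y=\beta\hat\kappa+O(\beta^2)\qquad\text{uniformly for }|y|=R .
$$
The leading term is a nonzero constant, so $\deg(\mathrm{id}-P,\mathcal O,0)=0$ for small $\beta$.

Suppose that the property in 5.1) holds for such a $\beta$. Then $P^l(\overline{\mathcal O})\subset\mathcal O$ for all $l\ge l_0$, with some $l_0\ge1$. The forward orbit $\bigcup_{l=0}^{l_0}P^l(\overline{\mathcal O})$ is compact, and we extend $P$ from it to a continuous map of the plane. Take a prime $p\ge l_0$. Since $P^p$ maps the closed disc into its interior, $X\subset\mathcal O$ and $\deg(\mathrm{id}-P^p,\mathcal O,0)=1$. Also $P(X)=P^{p+1}(X)\subset\mathcal O$, whence $P(X)\subset X$. The mod $p$ theorem gives $1\equiv0\pmod p$, a contradiction.

\emph{Proof of 5.2) and 5.3).} Let $Z\in C^1[t',t'']$ satisfy $Z(t')=0$ and $\dot Z>0$ on $(t',t'')$. Let $y_N$ solve
$$
\dot y=(a+\mathrm iN\dot Z(t))y+\kappa(t,|y|^2),\qquad y(t')=y^0 .
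$$
We claim that
\begin{equation}\label{RL}
|y_N(t)|\to e^{a(t-t')}|y^0|\quad\text{uniformly on }[t',t'']\text{ as }N\to\infty .
\end{equation}
Put $\xi_N=e^{-\mathrm iNZ}y_N$ and $\xi(t)=e^{a(t-t')}y^0$. Then $\dot\xi_N=a\xi_N+e^{-\mathrm iNZ}\kappa(t,|\xi_N|^2)$. The integrals
$$
\int_{t'}^te^{-\mathrm iNZ(s)}\kappa(s,|\xi(s)|^2)\,ds
$$
tend to zero by the Riemann--Lebesgue lemma, applied with $Z$ as the integration variable. The convergence is uniform in $t$ by equicontinuity. Regularity of $\kappa$ and Gr\"onwall's inequality in the tube $|\xi_N-\xi|\le1$ show that $\xi_N$ exists on $[t',t'']$ for large $N$ and converges uniformly to $\xi$. This proves~\eqref{RL}.

Assertion 5.2) follows with $Z(t)=t$, $t'=0$, $z=N$, and $t''$ large.

For 5.3), take $a=0$, $y(0)=1$ and $z(0)=0$, so that $z(t)=t$. Let $\zeta\in C^\infty(\mathbb R)$ be positive on $(0,1)$ and zero elsewhere, and put $\Omega(z)=\sum_{j\ge0}N_j\zeta(z-j)$. By~\eqref{RL}, the numbers $N_j$ can be chosen successively so that
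$$
\big||y(t)|-|y(j)|\big|\le2^{-j-2}\qquad\text{for }t\in[j,j+1].
$$
Then $|y(t)|\ge\frac12$ for all $t\ge0$. $\square$

\end{document}
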